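\documentclass{amsart}
\usepackage{amssymb,amsmath,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem*{ex}{Example}
\numberwithin{equation}{section}

\newcommand{\Dia}{\Diamond}
\newcommand{\T}{\mathsf{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Bad}{\mathsf{Bad}}
\newcommand{\sm}{\setminus}
\newcommand{\cof}{\sqsubseteq}

\begin{document}

\title[Quantifier elimination in the measure algebra]
{Uniform interpolation and quantifier elimination in the Lebesgue measure algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Uniform interpolants simulate propositional quantifiers in modal logics such as
$\mathbf{K}$, $\mathbf{KD}$ and $\mathbf{KT}$. In $\mathbf{S4}$ they need not exist, and
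quantification over all subsets of Kripke frames or topological spaces is not axiomatizable.
We study quantifiers in Scott's semantics of $\mathbf{S4}$, where propositions are
measurable sets modulo null sets. We prove that the first-order theory of this closure
algebra eliminates quantifiers effectively once the tangled closure operators, which it
defines, are added to the language. The theory is the model completion of the theory of
nontrivial tangled closure algebras, over which we axiomatize it by two axioms and two
schemes. Quantification over all measurable propositions is computed exactly by the uniform
interpolants of tangled $\mathbf{S4}$. Hence, in this semantics, second-order $\mathbf{S4}$
has exactly the expressive power of the modal $\mu$-calculus and is decidable. The results
hold for every nonzero $\sigma$-finite Borel measure that vanishes on points of a separable
metric space. They concern one modality, and we show that the agreement of quantifiers with
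interpolants fails for two agents with separable metrizable topologies.
\end{abstract}

\maketitle

\section{Introduction}

A logic $\mathbf{L}$ has Craig interpolation when each of its theorems $A\to B$ factors
through a formula whose variables occur on both sides. The {\sl uniform interpolation
property} (UIP) asks that this formula can be chosen by looking at one side only. Precisely,
for each formula $A$ and variables $\bar p$ there should be a {\sl post-interpolant}
$\mathcal{E}_{\bar p}A$ and a {\sl pre-interpolant} $\mathcal{A}_{\bar p}A$, built from the
other variables of $A$, such that for every $B$ without $\bar p$:
\begin{enumerate}
\item $A\to B$ is in $\mathbf{L}$ if and only if $\mathcal{E}_{\bar p}A\to B$ is;
\item $B\to A$ is in $\mathbf{L}$ if and only if $B\to\mathcal{A}_{\bar p}A$ is.
\end{enumerate}

These are the rules for $\exists\bar p$ and $\forall\bar p$. Pitts \cite{Pitts} proved UIP for
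intuitionistic logic, and so translated its second-order calculus into the quantifier-free
one. B\'{\i}lkov\'a \cite{Bilkova} carried this out for $\mathbf{K}$ and $\mathbf{KT}$. Su
\cite{Su} did so for $\mathbf{K_n}$, $\mathbf{KD_n}$ and $\mathbf{KT_n}$, using calculi in which
a Barcan sequent expresses that the domain of propositions is constant. These translations
preserve derivability. They do not tell us whether an interpolant is the value of a
quantifier that ranges over {\sl all} propositions of some standard model.

For $\mathbf{S4}$, the transitive extension of $\mathbf{KT}$, most known results are negative.
Ghilardi and Zawadowski \cite{GZ95} showed that UIP fails. Second-order $\mathbf{S4}$ is not
recursively axiomatizable over Kripke frames \cite{Fine} or over topological spaces
\cite{Kremer}. The closure algebras of all subsets of the plane and of the line have
undecidable theories \cite{Grz,Shelah,GS}. Even Pitts' intuitionistic quantifiers differ from
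the topological ones \cite{Polacik}. There are decidability results for trees \cite{Zach} and
for the Borel subsets of the line \cite{Manthe}, although in the latter case Baire category
obstructs a full elimination of quantifiers \cite[Section 1.1]{Manthe}.

On Kripke frames, UIP is recovered by adding fixed points to $\mathbf{S4}$ and quantifying up
to bisimulation, that is, by changing the model \cite{DL}. The fixed points can be replaced
by the {\sl tangled closure} operators \cite{DO,FD11,GH17a}, whose algebras were studied by
Goldblatt and Hodkinson \cite{GH17b}. Ghilardi and Zawadowski \cite{GZ02} connected UIP with the
existence of model completions. Describing the models of such a completion is a further
problem; for Heyting algebras it is studied in \cite{DJ,Darniere}.

Scott proposed to interpret $\mathbf{S4}$ in the algebra $\M$ of Lebesgue measurable sets modulo
null sets, with $\Box$ as interior. Lando \cite{Lando} and Fern\'andez-Duque \cite{FD10} proved
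completeness for the quantifier-free language. Since $\M$ is a complete Boolean algebra,
quantifiers have a standard meaning in it. We know of no earlier description of what they
can express there.

This paper gives that description. Everything below holds for any separable metric space
with a nonzero $\sigma$-finite Borel measure vanishing on points.
\begin{enumerate}
\item With the tangled closure operators in the language, the first-order theory of $\M$
eliminates quantifiers effectively. It has explicit axioms, and it is the model completion of
the theory of nontrivial tangled closure algebras (Theorem \ref{thm:measure}).
\item The join and the meet of a formula over all elements of $\M$ are the values of its uniform
interpolants in tangled $\mathbf{S4}$. Thus the translation in the style of Pitts preserves the
value of every formula in $\M$, and second-order $\mathbf{S4}$ over $\M$ is as expressive as the
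$\mu$-calculus, with no assumption of bisimulation invariance (Theorem \ref{thm:second}).
\item With the universal modality added, the second-order logic of $\M$ has an explicit sound
and complete calculus (Corollary \ref{cor:calculus}).
\end{enumerate}

UIP for tangled $\mathbf{S4}$ is reproved along the way, but it already follows from the work
cited above. The new content is that one classical structure supplies the witnesses for all
interpolants, for arbitrary measurable parameters, and that four simple properties account
for this. Several ingredients are borrowed. The induction on sets of formulas is in the
spirit of Visser \cite{Visser}. The construction of closed sets with labelled gaps descends
from the dissection lemma of McKinsey and Tarski \cite{MT44} and its measure versions
\cite{Lando,FD10}. Passing to homogeneous open pieces is a device used by Shelah \cite{Shelah}.
Our axioms were suggested by the density and splitting axioms of Darni\`ere and Junker
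\cite{DJ}.

The sections are arranged as follows.
\begin{itemize}
\item Section \ref{sec:syntax} fixes the languages and their algebraic semantics.
\item Section \ref{sec:rich} defines rich algebras and eliminates quantifiers in them.
\item Section \ref{sec:measure} proves that the measure algebra is rich and determines its
first-order theory.
\item Section \ref{sec:second} treats propositional quantifiers, the intuitionistic case, and the
obstruction for two agents.
\end{itemize}

\section{Syntax and semantics}\label{sec:syntax}

The tangled language $\mathcal{L}^t$ and the second-order language $\mathcal{L}^2$ are given by
\begin{align*}
\mathcal{L}^t:\quad A&::=p\mid\bot\mid\neg A\mid A\wedge A\mid \T(A_1,\dots,A_r)\qquad(r\ge1),\\
\mathcal{L}^2:\quad A&::=p\mid\bot\mid\neg A\mid A\wedge A\mid \Dia A\mid\forall pA .
\end{align*}
In $\mathcal{L}^t$, $\Dia A$ stands for $\T(A)$. The other Boolean connectives, $\Box$ and
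$\exists p$ are the usual abbreviations. We write $\T(\Delta)$ when $\Delta$ is the list of
arguments.

A {\sl closure algebra} is a Boolean algebra with an operation $\Dia$ such that $\Dia0=0$,
$\Dia(a\vee b)=\Dia a\vee\Dia b$ and $a\le\Dia a=\Dia\Dia a$. We always assume $0\ne1$. An element
$a$ is {\sl closed} if $a=\Dia a$ and {\sl open} if $a=\Box a$. We write $a\sm b$ for
$a\wedge\neg b$, and say that $a$ {\sl meets} $b$ if $a\wedge b\ne0$. The parts of a partition
are allowed to be $0$.

\begin{defn}
An element $a$ is {\sl dense in} $z$ if $z\le\Dia(z\wedge a)$. A {\sl tangled closure algebra}
(cf.\ \cite{GH17b}) is a closure algebra with operations $\T(a_1,\dots,a_r)$, $r\ge1$, giving the
greatest element in which all the $a_i$ are dense. The universal first-order theory of these
algebras is denoted by $\mathsf{TCA}$. The logic $\mathbf{S4t}$ consists of the
$\mathcal{L}^t$-formulas that always take the value $1$ in them.
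\end{defn}

The terms of $\mathsf{TCA}$ are the $\mathcal{L}^t$-formulas. In a complete closure algebra we
also interpret $\mathcal{L}^2$, taking $\forall pA$ to be the meet of the values of $A$ as $p$
ranges over all elements.

\begin{lem}\label{lem:basic}
Let $u$ be an open element of a closure algebra, which in \textup{(iii)} and \textup{(iv)} is
tangled.
\begin{enumerate}[(i)]
\item $u\wedge\Dia a\le\Dia(u\wedge a)$. So $u$ meets $\Dia a$ if and only if it meets $a$.
Moreover, $a\le\Dia b$ if and only if every open element meeting $a$ meets $b$.
\item If $a$ is dense in $z$, it is dense in $z\wedge u$ and in $\Dia z$. If $a$ is dense in each
member of a family, it is dense in its join, when that exists.
\item $\T(a_1,\dots,a_r)$ is closed, and $\T(a)=\Dia a$.
\item \textup{(Locality)} If $u\wedge a_i=u\wedge b_i$ for all $i$, then
$u\wedge A(\bar a)=u\wedge A(\bar b)$ for all $A\in\mathcal{L}^t$.
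\end{enumerate}
\end{lem}

\begin{proof}
For (i), use $\Dia a\le\Dia(u\wedge a)\vee\neg u$, and test the last assertion on the open element
$\neg\Dia b$. Items (ii) and (iii) follow directly. By (ii),
$u\wedge\T(a_1,\dots,a_r)=u\wedge\T(u\wedge a_1,\dots,u\wedge a_r)$, which gives (iv) by induction.
\end{proof}

By (ii), every complete closure algebra is tangled. We use Lemma \ref{lem:basic} without
further mention.

\begin{lem}\label{lem:hom}
In a closure algebra, let $a_1,\dots,a_r$ be arbitrary and let an open $v$ meet $z$. There is an
open $v'\le v$ meeting $z$ such that each $a_i$ that meets $z\wedge v'$ is dense in $z\wedge v'$.
\end{lem}

\begin{proof}
Among the open $v'\le v$ that meet $z$, choose one for which $z\wedge v'$ meets the fewest $a_i$.
If an open $w$ meets $z\wedge v'$, then $z\wedge v'\wedge w$ meets the same $a_i$.
\end{proof}

\section{Quantifier elimination in rich algebras}\label{sec:rich}

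\subsection{Properties of rich algebras and labellings}

\begin{defn}
Let $u$ be open. An element $n$ is {\sl closed in} $u$ if $n\le u$ and $u\sm n$ is open. It is
{\sl thin for} $b$ if $b\le\Dia(b\sm n)$. We write $b\cof_u a$ if
\[
b\le a\le u,\qquad \Dia a\sm u\le\Dia b,\qquad\text{and}\qquad b\ne0\text{ whenever }a\ne0 .
\]
A tangled closure algebra is {\sl rich} if it satisfies the axioms of Table \ref{tab:ax}.
\end{defn}

So $b\cof_u a$ says that $b$ is a part of $a$ which approaches the boundary of $u$ wherever $a$
does. The relation is transitive. It survives enlarging $b$ within $a$, and enlarging the open
element $u$.

\begin{table}[htb]
\caption{Axioms of rich algebras}\label{tab:ax}
\begin{tabular}{lp{0.70\textwidth}}
\hline
(R1) Reduction & For open $u,v$ there are disjoint open $u'\le u$ and $v'\le v$ with
$u'\vee v'=u\vee v$.\\[3pt]
(R2) Resolution & Every $a$ is the join of two disjoint elements, both dense in $a$.\\[3pt]
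(R3) Separation & If $\T(a_1,\dots,a_r)=0$, there is a partition $s_1,\dots,s_r$ of $1$ with
$s_i\wedge a_i=0$ for all $i$ and $\T(s_i,s_j)=0$ for $i\ne j$.\\[3pt]
(R4) Selection & Let $u$ be open, let $a_1,\dots,a_r$ be dense in $z\le u$, and let
$b_1,\dots,b_m$ be arbitrary ($r,m\ge0$). There is $n\cof_u z$, closed in $u$ and thin for every
$b_j$, in which every $a_i$ is dense.\\
\hline
\end{tabular}
\end{table}

All instances of these axioms are first-order. By induction, (R1) extends to finitely many open
elements, and (R2) to any positive finite number of parts.

\begin{lem}[Splitting]\label{lem:split}
In a rich algebra, let $a_j\le w_j\le u$ for $1\le j\le m$, with $w_j$ and $u$ open. Then $u$ has a
partition into open elements $u_0,u_1,\dots,u_m$ such that $u_j\le w_j$ and
$a_j\wedge u_j\cof_u a_j$ for $j\ge1$.
\end{lem}

\begin{proof}
We may assume $m\ge1$. By (R2), divide each atom of the finite Boolean algebra generated by the
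$a_j$ into $m$ parts dense in it. Let $a'_j$ be the join of the $j$th parts of the atoms below
$a_j$. The $a'_j$ are pairwise disjoint and $a'_j\le a_j\le\Dia a'_j$. By (R4) choose
$n_j\cof_u a'_j$ closed in $u$; then $n_j\cof_u a_j$. The open elements
\[
v_0=u\sm\bigvee_i n_i,\qquad v_j=w_j\sm\bigvee_{i\ne j}n_i\quad(j\ge1)
\]
have join $u$. By (R1), shrink them to an open partition $(u_j)$ of $u$. Since $n_j$ meets no $v_i$
with $i\ne j$, we have $n_j\le u_j$.
\end{proof}

Fix variables $\bar p$, to be eliminated, and $\bar q$, to be kept. Fix a finite set $\Sigma$ of
$\mathcal{L}^t$-formulas in these variables that contains the variables and is closed under
subformulas. Let $\Theta$ be the set of its members of the form $\T(\Delta)$.

\begin{defn}
A {\sl type} $t$ is an assignment of truth values to $\bar p$, $\bar q$ and the members of $\Theta$.
It evaluates all of $\Sigma$ by truth tables. Its {\sl colour} $[t]$ is the conjunction of the
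$\bar q$-literals that it makes true. For a set $C$ of types put $[C]=\bigvee_{t\in C}[t]$.

A {\sl level} is a subset $\Gamma$ of $\Theta$. The level $\lambda(t)$ of a type $t$ is the set of
members of $\Theta$ that are {\sl false} in $t$.
\begin{itemize}
\item A {\sl demand} of $\Gamma$ is a set
$\{t:\lambda(t)\supseteq\Gamma,\ t\text{ makes }B\text{ and }\T(\Delta)\text{ true}\}$, where
$\T(\Delta)\in\Theta\sm\Gamma$ and $B\in\Delta$.
\item A {\sl cluster} of level $\Gamma$ is a nonempty set $C$ of types of level $\Gamma$ such that,
for each $\T(\Delta)\in\Gamma$, some $B\in\Delta$ is false in all members of $C$.
\end{itemize}
\end{defn}

A nonempty subset of a cluster is a cluster. Now fix a tangled closure algebra and values
$\bar a$ for $\bar q$. We identify formulas in $\bar q$ with their values.

\begin{defn}
A {\sl labelling} of an element $k$ is a partition $(e_t)$ of $k$, indexed by the types, with
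$e_t\le[t]$. For a set $D$ of types put $e_D=\bigvee_{t\in D}e_t$. For $A\in\Sigma$, let $e(A)$ be the
join of the $e_t$ such that $t$ makes $A$ true. Put
\[
k_\Gamma=\bigvee_{\lambda(t)=\Gamma}e_t,\qquad o_\Gamma=\bigvee_{\lambda(t)\supseteq\Gamma}e_t .
\]
The labelling is {\sl above} $\Gamma$ if $o_\Gamma=k$. It is {\sl tame} if a nonempty set $C$ of
types of one level is a cluster whenever all $e_t$, $t\in C$, are dense in a common $z\ne0$.

A labelling of an open element $u$ is {\sl correct} if there are values $\bar b$ for $\bar p$ with
$e(A)=u\wedge A(\bar b,\bar a)$ for all $A\in\Sigma$.
\end{defn}

Every $\bar b$ induces a correct labelling of $1$. Correct labellings restrict to smaller open
elements. By locality, the union of correct labellings of finitely many disjoint open elements is
correct.

In the definition of tameness we may replace $z$ by $z\wedge e_C$, and so assume $z\le k$.
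Restrictions of tame labellings are tame, and a labelling that uses types from a single cluster is
tame. We also have:
\begin{equation}\label{eq:tame}
\text{if $v$ is open, a labelling of $k$ that is tame on $k\wedge v$ and on $k\sm v$ is tame.}
\end{equation}
Indeed, if $z$ meets $v$ we apply tameness on $k\wedge v$ to $z\wedge v$. Otherwise we apply
tameness on $k\sm v$ to $z$.

\begin{prop}\label{prop:correct}
A labelling of an open element $u$ is correct if and only if
\begin{enumerate}
\item[\textup{(C1)}] $o_\Gamma$ is open for every level $\Gamma$;
\item[\textup{(C2)}] $k_\Gamma\le\Dia e_D$ for every level $\Gamma$ and every demand $D$ of $\Gamma$;
\item[\textup{(C3)}] it is tame.
\end{enumerate}
\end{prop}

\begin{proof}
Given $\bar b$, write $|A|$ for $A(\bar b,\bar a)$. Suppose first that $\bar b$ witnesses
correctness. Then $o_\Gamma=u\sm\bigvee_{A\in\Gamma}|A|$ is open. If the demand $D$ comes from
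$\T(\Delta)$ and $B$, then
\[
k_\Gamma\le o_\Gamma\wedge|\T(\Delta)|\le\Dia(o_\Gamma\wedge|\T(\Delta)|\wedge|B|)=\Dia e_D .
\]
For (C3), let $C$ be a nonempty set of types of level $\Gamma$ with all $e_t$, $t\in C$, dense in a
nonzero $z\le e_C$. If $C$ is not a cluster, there is $\T(\Delta)\in\Gamma$ such that each
$B\in\Delta$ is true in some $t\in C$. Then each $|B|$ is dense in $z$, so $z\le|\T(\Delta)|$. This
contradicts $z\le k_\Gamma$.

Conversely, assume (C1)--(C3) and put $b_i=e(p_i)$. We prove $e(A)=u\wedge|A|$ by induction on
$A\in\Sigma$. Only the case $A=\T(\Delta)$ needs an argument. By (C2), each $e(B)$ with $B\in\Delta$
is dense in $e(A)$. Hence $e(A)\le u\wedge|A|$.

If the inequality is strict, then $|A|$ meets some $k_\Gamma$ with $A\in\Gamma$. Choose such a
$\Gamma$ maximal. Then $z=|A|\wedge k_\Gamma$ equals $|A|\wedge o_\Gamma$. By (C1) and the induction
hypothesis, each $e(B)$ with $B\in\Delta$ is dense in $z$. By Lemma \ref{lem:hom}, choose an open
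$v$ meeting $z$ such that every $e_t$ meeting $z\wedge v$ is dense in $z\wedge v$. By (C3) these
types form a cluster of level $\Gamma$. But each $e(B)$ meets $z\wedge v$, so each $B\in\Delta$ is
true in a member of this cluster. This contradicts $A\in\Gamma$.
\end{proof}

\subsection{Main theorem of rich algebras}

\begin{defn}\label{def:formulas}
We define $\mathcal{L}^t$-formulas $E_\Gamma$ and $P_t$ in the variables $\bar q$, starting from the
largest level. Suppose that they are defined for all levels properly containing $\Gamma$, and all
types of those levels. In the following table $C$ ranges over the clusters of level $\Gamma$, and
$D$ over the demands of $\Gamma$. In the last line $t$ has level $\Gamma$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{|c|c|l|}
\hline
 &\text{formula}&\text{definition}\\ \hline
1&O&\bigvee\{E_{\Gamma'}:\Gamma'\supsetneq\Gamma\}\\
2&F&\neg O\\
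3&P^+_D&\bigvee\{P_s:s\in D,\ \lambda(s)\ne\Gamma\}\\
4&W_C&\Box(O\vee[C])\\
5&Y_C&W_C\wedge[C]\wedge\bigwedge\{\Dia P^+_D:D\cap C=\emptyset\}\\
6&Z_C&Y_C\wedge\T(Y_C\wedge[s]:s\in C)\\
7&G&\bigvee_C Z_C\\
8&\Bad&\T\bigl(F,\ (F\wedge\neg[C])_C\bigr)\\
9&E_\Gamma&\Box\bigl((O\vee\Dia G)\wedge\neg\Bad\bigr)\\
10&P_t&E_\Gamma\wedge\Dia G\wedge[t]\ \text{ if $\{t\}$ is a cluster, and $\bot$ otherwise}\\
\hline
\end{array}
\]
\end{defn}

We shall see that, in a rich algebra, $E_\Gamma$ is the largest open element with a correct
labelling above $\Gamma$, and $P_t$ is the region where $t$ can be used. On $F$ no level larger than
$\Gamma$ is available. On $Z_C$ the cluster $C$ can meet all demands, by itself or with the help of
larger levels. The element $\Bad$ is the obstruction to labelling $F$ tamely.

The following facts are immediate from the table. The element $O$ is open, $P_D^+\le O$, and
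$\Bad\le\Dia F=F$. Each $[s]$ with $s\in C$ is dense in $Z_C$.

\begin{prop}\label{prop:sound}
In any tangled closure algebra, every correct labelling of an open element satisfies
$o_\Gamma\le E_\Gamma$ and $e_t\le P_t$ for all $\Gamma$ and $t$.
\end{prop}

\begin{proof}
We use downward induction on $\Gamma$. Put $u=o_\Gamma$, which is open, and $k=k_\Gamma$. The
induction hypothesis gives $u\sm k\le O$.

We first show $k\le\Dia G$. Let an open $v$ meet $k$. By Lemma \ref{lem:hom} we may shrink $v$ so
that $v\le u$, $z=k\wedge v$ is nonzero, and every $e_t$ meeting $z$ is dense in $z$. By (C3) these
types form a cluster $C$. Since $v\le O\vee[C]$, we have $z\le W_C\wedge[C]$. If a demand $D$ is
disjoint from $C$, then $v\wedge e_D\le P_D^+$ by the induction hypothesis. So (C2) gives
$z\le\Dia(v\wedge e_D)\le\Dia P_D^+$. Thus $z\le Y_C$. Each $Y_C\wedge[s]$ with $s\in C$ is dense in
$z$, so $z\le Z_C$. Hence $v$ meets $G$, as required.

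Next suppose that $z=u\wedge\Bad$ is nonzero. Then $z\le u\wedge F\le k$. Lemma \ref{lem:hom} and (C3)
give an open $v$ and a cluster $C$ of level $\Gamma$ with $0\ne z\wedge v\le[C]$. This is impossible,
because $\neg[C]$ is dense in $z$.

Therefore $u\le(O\vee\Dia G)\wedge\neg\Bad$, and so $u\le E_\Gamma$. Finally, if $t$ has level
$\Gamma$ and $e_t\ne0$, then $\{t\}$ is a cluster by (C3). It follows that $e_t\le P_t$.
\end{proof}

For the converse we work in a rich algebra. Call a level $\Gamma$ {\sl realizable} if the following
holds: for every open $u\le E_\Gamma$, every type $t$ of level $\Gamma$ and every $y\le P_t\wedge u$,
there is a correct labelling of $u$ above $\Gamma$ with $e_t\wedge y\cof_u y$. The case $y=0$ says
that $u$ has some correct labelling above $\Gamma$.

\begin{lem}\label{lem:full}
In a rich algebra, let $\mathcal{U}$ be an upward closed set of realizable levels. Every open
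$u\le\bigvee_{\Gamma\in\mathcal{U}}E_\Gamma$ has a correct labelling that uses only levels in
$\mathcal{U}$ and satisfies $e_t\cof_u P_t\wedge u$ whenever $\lambda(t)\in\mathcal{U}$.
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:split} to $P_t\wedge u\le E_{\lambda(t)}\wedge u$, for all $t$ with
$\lambda(t)\in\mathcal{U}$. This gives an open partition of $u$ into $u_0$ and the $u_t$. Label $u_t$
by realizability of $\lambda(t)$, with $y=P_t\wedge u_t$. By (R1), divide $u_0$ into open elements
each below some $E_\Gamma$ with $\Gamma\in\mathcal{U}$, and label each of them correctly above its
$\Gamma$. The union is correct, and
\[
e_t\wedge P_t\wedge u_t\ \cof_{u_t}\ P_t\wedge u_t\ \cof_u\ P_t\wedge u .
\]
Since $e_t\le P_t\wedge u$ by Proposition \ref{prop:sound}, the claim follows.
\end{proof}

\begin{prop}\label{prop:real}
In a rich algebra every level is realizable.
\end{prop}

\begin{proof}
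Assume that all levels properly containing $\Gamma$ are realizable. Steps 1--4 prove the following.
\begin{quote}
$(*)$ Every open $u\le E_\Gamma$ has a correct labelling above $\Gamma$ such that
$\Dia(G\wedge u)\sm u\le\Dia k_\Gamma$.
\end{quote}
Put $v=u\wedge O$ and $f=u\wedge F$. From $u\le E_\Gamma$ we get $f\le\Dia G$ and $u\wedge\Bad=0$.

\smallskip\noindent
{\sl Step 1: choosing the part of level $\Gamma$.} By Lemma \ref{lem:split}, partition $v$ into open
elements $v_0$ and $v_C$ with $Z_C\wedge v_C\cof_v Z_C\wedge v$. By (R4) choose
$n_C\cof_{v_C}Z_C\wedge v_C$, closed in $v_C$ and thin for every $P_D^+$, in which each $[s]$ with
$s\in C$ is dense. Put
\[
n=\bigvee_C n_C,\qquad k=f\vee n .
\]
Then $u\sm k=v_0\vee\bigvee_C(v_C\sm n_C)$ is open and lies below $O$. Since
$n_C\cof_v Z_C\wedge v$,
\begin{equation}\label{eq:acc}
\Dia(G\wedge v)\sm v\le\Dia n .
\end{equation}
Thinness gives $P_D^+\wedge v_C\le\Dia(P_D^+\wedge(v_C\sm n_C))$. As $P_D^+\wedge u\le v$, we obtain
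\begin{equation}\label{eq:thin}
P_D^+\wedge u\le\Dia\bigl(P_D^+\wedge(u\sm k)\bigr).
\end{equation}

\smallskip\noindent
{\sl Step 2: placing clusters densely in $k$.} Let $w=u\sm\Dia(G\wedge v)$. This element is open,
$G\wedge w\le f$, and $n\wedge w=0$. Consider the open elements
\[
w_C=w\wedge W_C\wedge\Box(O\vee\Dia Z_C).
\]
We claim that their join is dense in $f\wedge w$. Let an open $x\le w$ meet $f$. The finitely many
closed elements $\Dia Z_C$ cover $f$. By Lemma \ref{lem:hom} there are an open $x'\le x$ and a
cluster $C$ with $0\ne f\wedge x'\le\Dia Z_C$. Then $x'\le\Box(O\vee\Dia Z_C)$, and $x'$ meets $Z_C$.
Since $Z_C\le W_C$ and $Z_C\wedge w\le f$, the nonzero element $x'\wedge Z_C$ lies below
$x\wedge f\wedge w_C$. This proves the claim.

By (R1), shrink the $w_C$ to pairwise disjoint open elements with the same join, keeping their
names. Put
\[
m_C=n_C\vee(f\wedge w_C)=k\wedge(v_C\vee w_C),\qquad m=\bigvee_C m_C .
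\]
The $m_C$ are pairwise disjoint, and they have three properties.
\begin{enumerate}[(a)]
\item $m_C\le[C]\wedge\Dia Z_C$. This follows from $n_C\le Z_C$, from $f\wedge O=0$, and from the
definition of $w_C$.
\item Each $[s]$ with $s\in C$ is dense in $m_C$. For $n_C$ this was arranged in Step 1. For the
other part, $f\wedge w_C\le w_C\wedge\Dia Z_C\le\Dia(w_C\wedge Z_C\wedge[s])$, and
$w_C\wedge Z_C\le f\wedge w_C$.
\item $k\le\Dia m$. Indeed, $n\le m$; also $f\sm w\le\Dia n$ by \eqref{eq:acc}; and
$f\wedge w\le\Dia m$ by the claim.
\end{enumerate}

\smallskip\noindent
{\sl Step 3: labelling $k$ tamely with types of level $\Gamma$.} We first find such a labelling of
$f$. If there are no clusters of level $\Gamma$, then $\Bad=F$ and $f=0$. Otherwise
$\T((f\sm[C])_C)=0$, because a nonzero element in which all $f\sm[C]$ are dense would lie below
$\Bad$ and meet $u$. So (R3) gives a partition $(s_C)$ of $1$ with $f\wedge s_C\le[C]$ and
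$\T(s_C,s_{C'})=0$ for $C\ne C'$. Label $f\wedge s_C$ with types from $C$, choosing one type for each
colour.

This labelling of $f$ is tame. If $0\ne z\le f$, Lemma \ref{lem:hom} and $\T(s_C,s_{C'})=0$ give an
open $x$ with $0\ne z\wedge x\le s_C$ for a single $C$. Every type whose part is dense in $z$ then
belongs to $C$.

Keep this labelling on $k\sm m\le f$. Label $m_C$ afresh with types from $C$: by (R2), divide each
colour on $m_C$ into dense parts, one for each member of $C$ of that colour. By (a) this labels all
of $m_C$, and by (b) every $e_s$ with $s\in C$ is dense in $m_C$. The resulting labelling of $k$ is
tame, by \eqref{eq:tame} applied successively to the open elements $v_C\vee w_C$.

\smallskip\noindent
{\sl Step 4: labelling the rest.} Label $u\sm k$ by Lemma \ref{lem:full}, with
$\mathcal{U}=\{\Gamma':\Gamma'\supsetneq\Gamma\}$. We check Proposition \ref{prop:correct} for the
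combined labelling of $u$, in which $k_\Gamma=k$.

If $\Gamma'\subseteq\Gamma$ then $o_{\Gamma'}=u$. Otherwise $o_{\Gamma'}$ is the same as in the
labelling of $u\sm k$. So (C1) holds. For levels other than $\Gamma$, (C2) and (C3) are inherited
from $u\sm k$. For $\Gamma$, (C3) is Step 3.

It remains to show $k\le\Dia e_D$ for each demand $D$ of $\Gamma$. By (c), it suffices to show
$m_C\le\Dia e_D$ for each $C$. If $D\cap C\ne\emptyset$, this follows from Step 3. Otherwise
$Z_C\le\Dia P_D^+$, and so (a) and \eqref{eq:thin} give
\[
m_C\le u\wedge\Dia P_D^+\le\Dia\bigl(P_D^+\wedge(u\sm k)\bigr).
\]
Now $m_C$ is disjoint from $u\sm k$, and $e_s\cof_{u\sm k}P_s\wedge(u\sm k)$ for every $s$ with
$\lambda(s)\supsetneq\Gamma$. Hence $m_C\le\Dia e_D$, and the labelling is correct.

Finally, $G\wedge u\le(G\wedge v)\vee f$, so \eqref{eq:acc} gives $\Dia(G\wedge u)\sm u\le\Dia k$.
This proves $(*)$.

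\smallskip\noindent
{\sl Step 5: inserting a prescribed type.} Let $u$, $t$, $y$ be as in the definition of
realizability. If $y=0$, use $(*)$. Otherwise $\{t\}$ is a cluster. By (R4) choose $n'\cof_u y$,
closed in $u$ and thin for $G$. Label $u'=u\sm n'$ by $(*)$, and let $k'$ be its part of level
$\Gamma$. Give $n'$ the label $t$. We have
\[
n'\le u\wedge\Dia G\le u\wedge\Dia(G\sm n')\le\Dia(G\wedge u').
\]
Since $n'\wedge u'=0$, $(*)$ gives $n'\le\Dia k'\le\Dia e_D$ for every demand $D$ of $\Gamma$. So (C2)
holds. Condition (C1) holds as in Step 4, and (C3) follows from \eqref{eq:tame} with the open element
$u'$. The labelling is therefore correct, and $n'\le e_t\wedge y$ gives $e_t\wedge y\cof_u y$.
\end{proof}

\begin{thm}\label{thm:main}
Let $A,B_1,\dots,B_m$ be $\mathcal{L}^t$-formulas in $\bar p,\bar q$. One can compute an
$\mathcal{L}^t$-formula $\mathcal{E}_{\bar p}A$ from $A$, and $\mathcal{L}^t$-formulas
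$H_0,\dots,H_m$ from $A,B_1,\dots,B_m$, with the following properties.
\begin{enumerate}[(i)]
\item Only the variables $\bar q$ occur in them.
\item In every tangled closure algebra, $A(\bar b,\bar a)\le(\mathcal{E}_{\bar p}A)(\bar a)$ for all
$\bar a,\bar b$, and
\[
\exists\bar p\,\Bigl(A=1\ \&\ \bigwedge_{j=1}^m B_j\ne0\Bigr)
\quad\text{implies}\quad
H_0=1\ \&\ \bigwedge_{j=1}^m H_j\ne0 .
\]
\item In every rich algebra, $(\mathcal{E}_{\bar p}A)(\bar a)$ is the least upper bound of the
elements $A(\bar b,\bar a)$ as $\bar b$ varies, and the implication in \textup{(ii)} is an
equivalence.
\end{enumerate}
\end{thm}

\begin{proof}
First let $\Sigma$ consist of the variables and the subformulas of $A$, and put
\[
\mathcal{E}_{\bar p}A=\bigvee\{P_t:t\text{ makes }A\text{ true}\}.
\]
Proposition \ref{prop:sound}, applied to the labelling induced by $\bar b$, shows that this is an
upper bound. Suppose that the algebra is rich and that $h$ is another upper bound. If
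$y=P_t\sm h\ne0$ for some $t$ making $A$ true, apply Proposition \ref{prop:real} with
$u=E_{\lambda(t)}$. It gives $\bar b$ such that $A(\bar b,\bar a)\ge e_t$ meets $y$, a contradiction.
So $\mathcal{E}_{\bar p}A\le h$.

Next let $\Sigma$ consist of the variables and the subformulas of $\Dia\neg A,B_1,\dots,B_m$. Put
$\Gamma_0=\{\Dia\neg A\}$ and
\[
H_0=E_{\Gamma_0},\qquad
H_j=\bigvee\{P_t:\lambda(t)\supseteq\Gamma_0,\ t\text{ makes }B_j\text{ true}\}.
\]
The system in (ii) has a solution exactly when $1$ has a correct labelling above $\Gamma_0$ with
every $e(B_j)\ne0$. So the implication follows from Proposition \ref{prop:sound}. In a rich algebra
the converse follows from Proposition \ref{prop:real} and Lemma \ref{lem:full}, with $u=1$ and
$\mathcal{U}=\{\Gamma:\Gamma\supseteq\Gamma_0\}$.
\end{proof}

\section{Quantifier elimination in the measure algebra}\label{sec:measure}

\subsection{Measure-theoretic properties}

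Let $X$ be a separable metric space, and let $\mu$ be a nonzero $\sigma$-finite Borel measure on $X$
that vanishes on points. The main example is Lebesgue measure on $\mathbb{R}^d$, $d\ge1$. Let
$\M=\M(X,\mu)$ be the Boolean algebra of Borel sets modulo null sets. Replacing $\mu$ by a measure
with the same null sets, we assume that $\mu$ is finite.

The algebra $\M$ is complete, and every join in it equals the join of a countable subfamily. Call an
element open if it is the class of an open set. The open elements are closed under finite meets and
all joins. We let $\Box a$ be the largest open element below $a$. This makes $\M$ a complete, and
hence tangled, closure algebra.

For nonempty $S\subseteq X$, the set $\{x:d(x,S)=r\}$ is null for all but countably many $r>0$. For
such $r$ the class of $\{x:d(x,S)<r\}$ is clopen, that is, open and closed. This gives the first two
of the following facts. The third is the regularity of finite Borel measures on metric spaces.
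\begin{enumerate}
\item[(M1)] There is a countable family $\mathcal{B}$ of clopen elements, containing $1$, such that
every open element is a join of members of $\mathcal{B}$.
\item[(M2)] Every closed element is the meet of a decreasing sequence of clopen elements.
\item[(M3)] Every nonzero element lies above a nonzero closed element.
\end{enumerate}

In the next two lemmas we fix $b_1,\dots,b_m\in\M$, and {\sl thin} means thin for all of them. The
join of two closed thin elements $n,n'$ is thin: if an open $x$ meets $b_j$, then so does the open
element $x\sm n$, and hence so does $(x\sm n)\sm n'$.

\begin{lem}\label{lem:thin}
Every nonzero $y\in\M$ lies above a nonzero closed thin element.
\end{lem}

\begin{proof}
By (M3), assume that $y$ is closed. Points are null and $X$ is separable, so for each
$\varepsilon>0$ countably many open sets of measure less than $\varepsilon$ cover $X$. Hence for each
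pair $(c,j)$ with $c\in\mathcal{B}$ and $c\wedge b_j\ne0$ we can choose an open element meeting
$c\wedge b_j$, in such a way that the sum of all their measures is less than $\mu(y)$. Remove these
open elements from $y$.
\end{proof}

The next lemma is where measure differs from category. Its analogue for Borel sets fails by Baire's
theorem; see \cite[Section 1.1]{Manthe}.

\begin{lem}\label{lem:core}
If $a_1,\dots,a_r$ are dense in $z\ne0$, then they are dense in some nonzero closed thin $n\le z$.
\end{lem}

\begin{proof}
List $\mathcal{B}$ as $c_0,c_1,\dots$, with each member occurring infinitely often. We construct
closed thin elements $n_0\le n_1\le\dots\le z$ and clopen elements $o_0\ge o_1\ge\dots$ with
$n_l\le o_l$. Take $n_0\ne0$ from Lemma \ref{lem:thin}, and $o_0=1$.

If $c_l$ does not meet $n_l$, put $n_{l+1}=n_l$. If it does, the open element $c_l\wedge o_l$ meets
$z$, and so meets each $z\wedge a_i$. In this case obtain $n_{l+1}$ by adding to $n_l$, for each $i$,
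a nonzero closed thin element below $c_l\wedge o_l\wedge z\wedge a_i$. By (M2) and the thinness of
$n_{l+1}$, choose a clopen $o_{l+1}$ between $n_{l+1}$ and $o_l$ such that
\[
\mu(o_{l+1}\sm n_{l+1})<2^{-l},\qquad
(c_l\wedge b_j)\sm o_{l+1}\ne0\ \text{ whenever }c_l\wedge b_j\ne0 .
\]

By the first condition, $n=\bigvee_l n_l$ equals $\bigwedge_l o_l$, and so is closed. By the second,
$n$ is thin. If $c\in\mathcal{B}$ meets $n$, there is $l$ such that $c=c_l$ and $c$ meets $n_l$. Then
$c$ meets every $n\wedge a_i$. So the $a_i$ are dense in $n$.
\end{proof}

\begin{prop}\label{prop:rich}
The algebra $\M$ is rich.
\end{prop}

\begin{proof}
(R1) Enumerate the members of $\mathcal{B}$ that lie below $u$ or below $v$, and subtract from each
its predecessors. This partitions $u\vee v$ into clopen elements. Let $u'$ be the join of those
below $u$, and $v'$ the join of the others.

(R2) List the members of $\mathcal{B}$ that meet $a$ as $c_0,c_1,\dots$, each of them twice. By Lemma
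\ref{lem:thin}, choose successively pairwise disjoint nonzero closed $n_l\le a\wedge c_l$, thin for
$a$. This is possible because the join of the earlier choices is thin for $a$. Let $a'$ be the join of
the $n_l$ chosen at first occurrences. Then $a'$ and $a\sm a'$ are dense in $a$.

(R3) We use Hausdorff's method of residues. Define a decreasing transfinite sequence of closed
elements, with $k_0=1$ and with meets at limit ordinals. If $k_\alpha\ne0$, some $a_{i(\alpha)}$ is
not dense in $k_\alpha$, and we put $k_{\alpha+1}=\Dia(k_\alpha\wedge a_{i(\alpha)})<k_\alpha$. The
sequence reaches $0$. Put
\[
s_i=\bigvee\{k_\alpha\sm k_{\alpha+1}:i(\alpha)=i\}.
\]
These elements are pairwise disjoint, and $s_i\wedge a_i=0$. Given $z\ne0$, the least $\beta$ with
$z\not\le k_\beta$ is a successor $\alpha+1$. So $0\ne z\wedge\neg k_{\alpha+1}\le s_{i(\alpha)}$,
where $\neg k_{\alpha+1}$ is open. It follows that the $s_i$ have join $1$, and that no two of them are
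dense in a common nonzero $z$.

(R4) By (M2), write $\neg u=\bigwedge_l o_l$ with clopen $1=o_0\ge o_1\ge\dots$. List $\mathcal{B}$ as
$c_0=1,c_1,\dots$. If $z\wedge c_l\wedge o_l\ne0$, apply Lemma \ref{lem:core} to this element to get
$n_l$. Otherwise put $n_l=0$. Let $n=\bigvee_l n_l\le z$. All the $a_i$ are dense in $n$.

On the clopen element $\neg o_l$, $n$ agrees with $\bigvee_{l'<l}n_{l'}$, which is closed and thin.
The elements $\neg o_l$ have join $u$, and $n\le u$. Hence $n$ is closed in $u$ and thin. If $z\ne0$
then $n_0\ne0$. Finally, if $c_l$ meets $\Dia z\sm u$, then the open element $c_l\wedge o_l$ meets
$\Dia z$, and hence $z$. So $c_l$ meets $n$. This shows $\Dia z\sm u\le\Dia n$, and $n\cof_u z$.
\end{proof}

\subsection{Main theorem of the measure algebra}

We use a standard fact \cite[Section 3.5]{CK}. An extension of a universal theory is its model
completion if it eliminates quantifiers and has the same universal consequences.

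\begin{thm}\label{thm:measure}
Let $X$ be a separable metric space and $\mu$ a nonzero $\sigma$-finite Borel measure on $X$ vanishing
on points. The first-order theory of the tangled closure algebra $\M(X,\mu)$
\begin{enumerate}[(i)]
\item eliminates quantifiers effectively;
\item is axiomatized by $\mathsf{TCA}$ and \textup{(R1)--(R4)}, and is decidable;
\item is the model completion of $\mathsf{TCA}$.
\end{enumerate}
\end{thm}

\begin{proof}
Every quantifier-free formula is effectively equivalent to a disjunction of systems
$A=1\ \&\ \bigwedge_j B_j\ne0$. So the theory of rich algebras eliminates quantifiers effectively, by
Theorem \ref{thm:main}. Every tangled closure algebra has the subalgebra $\{0,1\}$, on which $\T$ is
the meet. Hence a quantifier-free sentence has the same computable truth value in all these algebras.
The theory of rich algebras is therefore complete and decidable. By Proposition \ref{prop:rich} it is
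the theory of $\M$. This proves (i) and (ii).

Suppose that a system without parameters has a solution in some tangled closure algebra. By Theorem
\ref{thm:main}(ii), the associated quantifier-free sentence holds there, and hence in $\M$. By Theorem
\ref{thm:main}(iii), the system has a solution in $\M$. Thus every universal sentence true in $\M$
follows from $\mathsf{TCA}$, which gives (iii).
\end{proof}

The operations $\T$ are first-order definable from $\Dia$. So the theorem also describes the plain
closure algebra $\M$: its relations definable without parameters are exactly the Boolean combinations
of equations between $\mathcal{L}^t$-terms.

\section{Propositional quantifiers and UIP}\label{sec:second}

Throughout this section $\M=\M(X,\mu)$ is as in Theorem \ref{thm:measure}. Put
$\mathcal{A}_{\bar p}A=\neg\mathcal{E}_{\bar p}\neg A$.

\begin{defn}
The translation $A\mapsto A^\ast$ from $\mathcal{L}^2$ to $\mathcal{L}^t$ fixes the variables and
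$\bot$, commutes with $\neg$, $\wedge$ and $\Dia$, and has $(\forall pB)^\ast=\mathcal{A}_p(B^\ast)$.
\end{defn}

This has the same form as the translations of \cite{Pitts,Bilkova,Su}. In the next theorem, fixed
points of the modal $\mu$-calculus are computed in the complete lattice $\M$.

\begin{thm}\label{thm:second}
\begin{enumerate}[(i)]
\item The $\mathcal{L}^t$-logic of $\M$ is $\mathbf{S4t}$, and $\mathcal{E}_{\bar p}A$ and
$\mathcal{A}_{\bar p}A$ are the uniform interpolants of $A\in\mathcal{L}^t$ in $\mathbf{S4t}$.
\item Every $A\in\mathcal{L}^2$ has the same value as $A^\ast$ under every valuation in $\M$. In
particular, $A$ is valid in $\M$ if and only if $A^\ast\in\mathbf{S4t}$, and this is decidable.
\item The languages $\mathcal{L}^2$, $\mathcal{L}^t$ and the modal $\mu$-calculus define the same
operations on $\M$.
\item The Barcan formula $\forall p\Box A\to\Box\forall pA$ is valid in $\M$ for every
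$A\in\mathcal{L}^2$.
\end{enumerate}
\end{thm}

\begin{proof}
(i) By Theorem \ref{thm:measure}(iii), $\M$ satisfies exactly the equations that follow from
$\mathsf{TCA}$. If $B$ does not contain $\bar p$, then by Theorem \ref{thm:main}(iii) the inequality
$A\le B$ holds identically in $\M$ if and only if $\mathcal{E}_{\bar p}A\le B$ does. The case of
$\mathcal{A}_{\bar p}A$ is dual.

(ii) Use induction on $A$ and Theorem \ref{thm:main}(iii). Decidability follows from Theorem
\ref{thm:measure}(ii).

(iii) Let $A(p)$ be an $\mathcal{L}^t$-formula that is monotone in $p$ on $\M$. We claim that its
greatest fixed point is
\[
\exists p\,\bigl(p\wedge\Box(p\to A(p))\bigr).
\]
Taking $p$ to be the fixed point gives one inequality. For the other, let $b\in\M$ and
$u=\Box(b\to A(b))$. By locality, $b\wedge u\le u\wedge A(b)\le A(b\wedge u)$, so $b\wedge u$ lies
below the greatest fixed point. This proves the claim.

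By the claim and Theorem \ref{thm:main}(iii), fixed points can be eliminated from the inside out in
favour of $\mathcal{L}^t$-formulas. Conversely, $\T(A_1,\dots,A_r)$ is the greatest fixed point of
$\bigwedge_i\Dia(p\wedge A_i)$, for a fresh $p$. It is therefore definable in the $\mu$-calculus and,
by the claim, in $\mathcal{L}^2$. The remaining inclusion is (ii).

(iv) By (ii) and duality it suffices to show $\Dia\mathcal{E}_pB\le\bigvee_b\Dia B(b,\bar a)$ for
$B\in\mathcal{L}^t$. Let $0\ne y\le\Dia\mathcal{E}_pB$. By Lemma \ref{lem:thin} choose a nonzero
closed $n\le y$, thin for $\mathcal{E}_pB$, and put $u=\neg n$. Then
$n\le\Dia(\mathcal{E}_pB\wedge u)\sm u$. Since $E_\emptyset=1$ by Proposition \ref{prop:sound}, we
can apply Lemma \ref{lem:full} to $u$ and the set of all levels. The resulting correct labelling has
$n\le\Dia e(B)\le\Dia B(b,\bar a)$ for some $b$. So the join meets every such $y$, as required.
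\end{proof}

\begin{ex}
By (R2), the formula $\exists p(\Dia(q\wedge p)\wedge\Dia(q\wedge\neg p))$ is equivalent to $\Dia q$ in
$\M$. If $q$ is an atom of a complete closure algebra, the same formula has value $0$. So the first
assertion of Theorem \ref{thm:second}(ii) fails in the algebra of all subsets of any nonempty
topological space or $\mathbf{S4}$-frame.
\end{ex}

We next give a complete second-order calculus. Add to $\mathcal{L}^2$ the universal modality
$\mathsf{U}$, where $\mathsf{U}a$ is $1$ if $a=1$ and is $0$ otherwise. For a first-order formula $\Phi$
in the language of closure algebras, let $\Phi^\circ$ result from replacing each equation $s=t$ by
$\mathsf{U}(s\leftrightarrow t)$. Let $\mathsf{Ax}$ consist of the axioms of closure algebras, the
sentences saying that tangled closures exist, and (R1)--(R4), all written in that language. The
calculus $\mathsf{H}(\M)$ is given in Table \ref{tab:calc}.

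\begin{table}[htb]
\caption{Hilbert system $\mathsf{H}(\M)$}\label{tab:calc}
\begin{tabular}{lp{0.70\textwidth}}
\hline
Propositional & Tautologies and modus ponens.\\
Modal & The axioms and rules of $\mathbf{S4}$ for $\Box,\Dia$ and of $\mathbf{S5}$ for $\mathsf{U}$;
$\mathsf{U}A\to\Box A$.\\
Quantifier & $\forall pA\to A[p/B]$, with $B$ free for $p$. From $C\to A$ infer $C\to\forall pA$, with
$p$ not free in $C$.\\
Measure & $\Phi^\circ$ for $\Phi\in\mathsf{Ax}$.\\
\hline
\end{tabular}
\end{table}

\begin{cor}\label{cor:calculus}
A formula of $\mathcal{L}^2$ with $\mathsf{U}$ is derivable in $\mathsf{H}(\M)$ if and only if it is
valid in $\M$.
\end{cor}

\begin{proof}
The value of $\Phi^\circ$ in $\M$ is the truth value of $\Phi$. This gives soundness. The map $\circ$
sends the axioms and rules of first-order logic with equality to derivable ones; for equality, use
induction on terms with $\mathsf{U}A\to\mathsf{U}\Box A$. So by Theorem \ref{thm:measure}(ii),
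$\Phi^\circ$ is derivable whenever $\Phi$ holds in $\M$ under all assignments.

For each formula $A$ there is a first-order formula $V_A(y)$ saying that $y$ is the value of $A$. It is
defined by induction, with fresh auxiliary variables, by clauses such as
\begin{align*}
V_{\Dia B}(y)&:\quad\exists z\,(V_B(z)\ \&\ y=\Dia z),\\
V_{\mathsf{U}B}(y)&:\quad(V_B(1)\ \&\ y=1)\ \text{or}\ (\text{not }V_B(1)\ \&\ y=0),\\
V_{\forall pB}(y)&:\quad\forall x\,\bigl(x\le y\leftrightarrow\forall p\,\forall z\,(V_B(z)\to x\le z)\bigr).
\end{align*}
We show by induction that $V_A(y)^\circ\leftrightarrow\mathsf{U}(y\leftrightarrow A)$ is derivable. The
atomic cases are trivial. For the Boolean connectives and $\Dia$, instantiate the auxiliary variables
with the immediate subformulas. For $\mathsf{U}$, reason in $\mathbf{S5}$. For $\forall pB$, the
induction hypothesis turns $V_A(y)^\circ$ into
\[
\forall x\bigl(\mathsf{U}(x\to y)\leftrightarrow\forall p\,\mathsf{U}(x\to B)\bigr).
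\]
The Barcan formula and its converse are derivable for the $\mathbf{S5}$ modality $\mathsf{U}$. So this
is equivalent to $\forall x(\mathsf{U}(x\to y)\leftrightarrow\mathsf{U}(x\to\forall pB))$. That formula
follows from $\mathsf{U}(y\leftrightarrow\forall pB)$, and implies it by instantiating $x$ with $y$ and
with $\forall pB$.

If $A$ is valid in $\M$, then $V_A(1)^\circ$ is derivable. Hence so are $\mathsf{U}A$ and $A$.
\end{proof}

The intuitionistic case is contained in the modal one. Let $\mathcal{H}$ be the complete Heyting
algebra of open elements of $\M$. Its implication is $\Box(u\to v)$. Its joins are those of $\M$, and its
meets are the interiors of those of $\M$.

\begin{cor}\label{cor:heyting}
The Heyting algebra $\mathcal{H}$ is existentially closed. For an intuitionistic formula
$\varphi(p,\bar q)$ and $\bar a$ in $\mathcal{H}$, the join and the meet in $\mathcal{H}$ of all
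$\varphi(b,\bar a)$ are the values at $\bar a$ of Pitts' uniform interpolants of $\varphi$.
\end{cor}

\begin{proof}
In any closure algebra, let $a_1,\dots,a_r$ be Boolean combinations of finitely many open elements, and
suppose that they are dense in $z$. Given an open $v$ meeting $z$, apply Lemma \ref{lem:hom} to the atoms
generated by those open elements. Two distinct atoms cannot both be dense in $z\wedge v'$, since some
open element contains one and misses the other. So $z\wedge v'$ lies in a single atom, and hence below
$\bigwedge_i a_i$. This shows that $\T(a_1,\dots,a_r)$ exists and equals $\Dia\bigwedge_i a_i$.

For open $u_j,v_j$, the element $\Box\bigwedge_j(\neg u_j\vee v_j)$ is a meet of Heyting implications.
By induction, on open arguments each $\mathcal{L}^t$-formula equals a Boolean combination of Heyting
terms, and its interior equals a Heyting term. These terms do not depend on the algebra.

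Let a finite system of Heyting equations and inequations, with parameters in $\mathcal{H}$, have a
solution in an extension $\mathcal{H}'$. By \cite{MT46}, $\mathcal{H}'$ is the algebra of open elements
of a closure algebra that it generates as a Boolean algebra. By the first paragraph this algebra is
tangled. Add the equations $p=\Box p$ to the system and write it as in Theorem \ref{thm:main}. The
conditions $H_0=1$ and $H_j\ne0$ hold in that algebra. They amount to Heyting equations and inequations
in the parameters, so they hold in $\M$. Hence the system has a solution in $\mathcal{H}$.

By Theorem \ref{thm:main}(iii) and the second paragraph, $\bigvee_{b\in\M}\varphi(\Box b,\bar a)$ and
$\Box\bigwedge_{b\in\M}\varphi(\Box b,\bar a)$ are given by Heyting terms in $\bar a$. The logic of
$\mathcal{H}$ is intuitionistic logic, by Theorem \ref{thm:second}(i) and the representation just used.
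So these terms are uniform interpolants of $\varphi$, and uniform interpolants are unique up to
equivalence.
\end{proof}

Finally we return to the multi-agent setting of \cite{Su}. The direct analogue of Scott's semantics gives
each agent a topology on a common measure space. The argument of Lusin's theorem shows that quantifiers
and interpolants then disagree.

\begin{prop}\label{prop:two}
Let $A=q\wedge\Box_1(q\to p)\wedge\Dia_2(q\wedge\neg p)$. In the two-agent logics $\mathbf{KT_2}$ and
$\mathbf{S4_2}$, the post-interpolant of $A$ with respect to $p$ is $q$. Let $X$ carry two separable
metrizable topologies with the same Borel sets, and let $\mu$ be as above. Then there is $a\ne0$ in $\M$
with $A(b,a)=0$ for all $b\in\M$.
\end{prop}

\begin{proof}
Clearly $A\to q$ is derivable. Given an algebra for either logic, equip its square with
\[
\Dia_1(x,y)=(\Dia_1x,\Dia_1y),\qquad\Dia_2(x,y)=(\Dia_2(x\vee y),\Dia_2(x\vee y)).
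\]
This is an algebra for the same logic, and the diagonal is an embedding. For $q=(a,a)$ and $p=(1,0)$,
the first coordinate of $A$ is $a$. So every consequence of $A$ without $p$ is a consequence of $q$.

Let $(U_l)$ be a countable base of the first topology. By regularity choose sets $U'_l\supseteq U_l$,
open in the second topology, with $\sum_l\mu(U'_l\sm U_l)<\mu(X)$. Let $a\ne0$ be the class of the
complement of $\bigcup_l(U'_l\sm U_l)$. Every $1$-open element agrees on $a$ with a $2$-open element. In
particular, $a\wedge\Box_1(a\to b)=a\wedge u$ for some $2$-open $u$. This $u$ misses $a\sm b$, and hence
misses $\Dia_2(a\sm b)$. So $A(b,a)=0$.
\end{proof}

\section{Conclusion and Future Direction}

We have determined the first-order theory of Scott's measure algebra (Theorem \ref{thm:measure}) and its
second-order propositional logic (Theorem \ref{thm:second} and Corollary \ref{cor:calculus}). In this
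algebra, the only operations that propositional quantifiers add to $\mathbf{S4}$ are those built from
tangled closures, and the translation by uniform interpolants preserves values.

Several questions remain. We have not determined the complexity of the theory, or whether it is finitely
axiomatizable in the language of closure algebras. Our complete calculus uses the universal modality and is
Hilbert-style, and a cut-free sequent calculus without that modality would be closer to the systems of
\cite{Bilkova,Su}. For several agents, Proposition \ref{prop:two} rules out separable metrizable topologies
on a common Borel measure space. It leaves open whether some other complete algebra plays the role of $\M$
for tangled $\mathbf{S4_n}$.

\end{document}
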